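\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\spn}{span}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{Point Identification and Inference in Network Formation Games with Unknown Link Misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Candelaria and Ura derived moment conditions that define an outer identified set for a network formation game with incomplete information and misclassified links. We show that this set is generically a single point. One network then reveals the preference parameters and both misclassification probabilities, without validation data, continuous covariates, or prior bounds. Besides the usual rank condition, we require only that the observed link probabilities within one small group of agents have no additive ties. The result holds for all but finitely many values of the reciprocity coefficient, in every equilibrium, and under arbitrary dependence among an agent's shocks. For independent shocks, and more generally for semialgebraic copulas, one more covariate value than there are parameters identifies the misclassification probabilities at almost every preference vector, and this number cannot be lowered. We obtain a $\sqrt n$-consistent estimator of all the parameters and confidence intervals that shrink at the same rate.
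\begin{description}
\item Keywords: Misclassification, Network formation, Point identification, Incomplete information
\item JEL Codes: C13, C25, C31
\end{description}
\end{abstract}

\section{Introduction}\label{sec1}

Survey respondents forget some of their connections and report others that do not exist. A researcher who estimates a model of network formation from their answers rarely knows how often either mistake occurs. This paper asks whether the two error rates, and with them the agents' preferences, can be learned from the recorded network alone.

We work in the model of \citet{CU}, henceforth CU. Agents form directed links in a game of incomplete information, and each link is recorded with unknown false positive and false negative probabilities. Theorem 1 of CU characterizes an identified set by moment equalities, and its corollary states that this is an outer set for the true parameter. These results do not say how large the set is. The confidence interval that CU recommend is a union over all the error rates that the researcher is prepared to entertain, so nothing forces it to shrink as the network grows.

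Our main result, Theorem \ref{thm1}, shows that the set is a singleton. Let $d$ be the number of exogenous regressors, and take $T$ with $(T-1)(T-2)\ge 2d+14$. For example, $T=9$ serves for up to 21 regressors. Suppose that the observed link probabilities among some $T$ agents have no additive ties. Then, whatever the other coefficients are, both error rates are point identified for all but finitely many values of the reciprocity coefficient. The preference parameters are point identified under the rank condition that would be needed if the error rates were known. The exceptional values do not depend on the error rates, on the equilibrium, or on the dependence among an agent's shocks, which we leave unrestricted as CU do.

Theorem \ref{thm2} replaces the condition on ties by a count of covariate values when the shocks are independent or have semialgebraic copulas. The model has $d+5$ parameters. We show that any $d+6$ distinct covariate values identify the error rates at almost every preference vector and in every equilibrium, and that $d+5$ values need not. Theorem \ref{thm3} gives the consequences for inference. A minimum distance estimator of all the parameters is $\sqrt n$-consistent and asymptotically normal, and the test-inversion confidence set of CU shrinks to the true value at that rate.

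Counting equations does not deliver these conclusions. The regressors take finitely many values, three of them are equilibrium beliefs, and the correction applied to those beliefs changes with the candidate error rates. We must therefore exclude distant solutions of a finite system of transcendental equations. We show that a generic failure of identification would produce a second solution that depends analytically on the true parameter. Such a solution would impose more algebraic relations on the normal distribution function than it can satisfy.

The game is that of \citet{leung}, and \citet{ridder} study an extension with nonseparable payoffs. Recent work on strategic network formation by \citet{gaoli} and \citet{gaolixu} addresses link interdependence and unobserved heterogeneity rather than recording errors. We know of no earlier point identification result for the model of CU.

The closest identification results concern single-agent binary choice. The idea that the shape of a known link function can reveal misclassification probabilities appears in \citet{HAS}. \citet{lewbel} obtains semiparametric identification from a continuous regressor, and \citet{molinari} develops bounds. For the logit model with possibly discrete covariates, \citet{duan} give necessary and sufficient conditions for global identification. They assume that the support is a Cartesian product, and they vary some regressors while fixing the others. This is unavailable in the game, where beliefs move with the covariates. Results for generically chosen design points, such as \citet{sontag}, do not apply either, because our covariate values are arbitrary and fixed.

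There is also work on noisy networks that does not model their formation as a game. \citet{chang} show that, without a model, one noisy network does not suffice to estimate subgraph densities when the error rates are unknown. They and \citet{LQT} recover error rates from repeated reports of a link. We use one report of each directed link.

Our main tool, Lemma \ref{lem:ax}, is a transcendence inequality for the normal distribution function. Its proof follows the method of \citet{ax}, as presented by \citet{rosenlicht}. General inequalities of this type are studied by \citet{BCFN}. We prove the version that we need and claim no novelty for the method.

Section \ref{sec2} sets out the game. Section \ref{sec3} states the identification results, and Section \ref{sec4} treats estimation and confidence intervals. Section \ref{sec5} concludes. All proofs are in the appendix.

\section{Network Formation Game with Misclassified Links}\label{sec2}

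There are $n\ge3$ agents. A \emph{dyad} is an ordered pair $ij$ of distinct agents, and a \emph{pair} is an unordered one. Dyad $ij$ has attributes $X_{ij}\in\R^d$ and a shock $\varepsilon_{ij}$. All agents know the profile $X$ of attributes, and only agent $i$ knows $\varepsilon_i=(\varepsilon_{ij})_{j\ne i}$. The agents simultaneously choose their links $G^*_{ij}\in\{0,1\}$, and agent $i$ receives
\[
\frac1n\sum_{j\ne i}G^*_{ij}\Big(\beta_1G^*_{ji}+\frac{\beta_2}{n}\sum_{k\ne i,j}G^*_{kj}+\frac{\beta_3}{n}\sum_{k\ne i,j}G^*_{ki}G^*_{kj}+X_{ij}'\beta_x+\varepsilon_{ij}\Big).
\]
The coefficients $\beta_1$, $\beta_2$ and $\beta_3$ measure the value of reciprocity, of the receiver's in-degree, and of common connections. We write $\beta_0=(\beta_1,\beta_2,\beta_3,\beta_x')'$. The researcher observes $X$ and a recorded network $G$.

\begin{assumption}\label{A1}
(i) Each $\varepsilon_{ij}$ is standard normal, with distribution function $\Phi$ and density $\phi$. (ii) $\varepsilon_1,\dots,\varepsilon_n$ and $X$ are mutually independent. (iii) $X_{ij}$ takes values in a set $\mathcal X$ with $J<\infty$ elements, and its first coordinate equals one.
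\end{assumption}

\begin{assumption}\label{A2}
The agents play a Bayesian Nash equilibrium $\sigma_n$, selected independently of the shocks given $X$.
\end{assumption}

From now on, all probabilities and expectations are conditional on $(X,\sigma_n)$.

\begin{assumption}\label{A3}
There are $\rho_0,\rho_1\ge0$ with $\rho_0+\rho_1<1$ such that, for all distinct $i,j,k$ and given $(G^*_{ki},G^*_{kj})$, the records $G_{ki}$ and $G_{kj}$ are independent, and $G_{ki}=1$ with probability $\rho_0+(1-\rho_0-\rho_1)G^*_{ki}$.
\end{assumption}

These are the assumptions of CU in the form in which they use them, with an intercept as in their application. We do not need their restrictions on the distribution of $X$, and our identification results do not need a symmetric equilibrium. The components of $\varepsilon_i$ may be dependent in any way.

Put $\iota=1/n$ and $\nu=1-2\iota$, and define
\[
\pi_{ij}=E[G^*_{ij}],\qquad \delta_j=\frac1n\sum_{k\ne j}\pi_{kj},\qquad D_{ij}=\delta_j-\iota\pi_{ij},\qquad S_{ij}=\frac1n\sum_{k\ne i,j}E[G^*_{ki}G^*_{kj}].
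\]
Note that $S_{ij}=S_{ji}$. The true regressors are $Z^*_{ij}=(\pi_{ji},D_{ij},S_{ij},X_{ij}')'$.

\begin{lemma}[\citealp{leung}]\label{lem1}
Under Assumptions \ref{A1} and \ref{A2}, $\pi_{ij}=\Phi(u_{ij})$, where
\begin{equation}\label{index}
u_{ij}=\beta_1\pi_{ji}+\beta_2D_{ij}+\beta_3S_{ij}+X_{ij}'\beta_x .
\end{equation}
\end{lemma}

The observable counterparts of these quantities are $p_{ij}=E[G_{ij}]$ and
\[
\gamma_{ij}=E\Big[\Big(G_{ji},\ \frac1n\sum_{k\ne i,j}G_{kj},\ \frac1n\sum_{k\ne i,j}G_{ki}G_{kj},\ \frac1n\sum_{k\ne i,j}(G_{ki}+G_{kj})\Big)'\Big].
\]
For candidate error rates $r=(r_0,r_1)$ with $r_0+r_1<1$, and for $\gamma\in\R^4$, the corrected beliefs are
\[
\Gamma(r,\gamma)=\Big(\frac{\gamma_1-r_0}{1-r_0-r_1},\ \frac{\gamma_2-\nu r_0}{1-r_0-r_1},\ \frac{\gamma_3-r_0\gamma_4+\nu r_0^2}{(1-r_0-r_1)^2}\Big)'.
\]
This is the correction in Lemma 2 of CU.\footnote{Our additive constants differ from the printed ones. We keep the factor $\nu$, and the constant term in the fourth component of $\gamma_{ij}$ is $2\nu\rho_0$ rather than $\rho_0$. The intercept absorbs the difference, so it does not affect whether the moment equations have a unique solution.} The next lemma describes what it produces when $r$ is not necessarily the true value $\rho=(\rho_0,\rho_1)$.

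\begin{lemma}\label{lem2}
Let $a=(\rho_0-r_0)/(1-r_0-r_1)$ and $c=(1-\rho_0-\rho_1)/(1-r_0-r_1)$. Under Assumption \ref{A3},
\[
\frac{p_{ij}-r_0}{1-r_0-r_1}=a+c\pi_{ij},\qquad
\Gamma(r,\gamma_{ij})=\begin{pmatrix}a+c\pi_{ji}\\ \nu a+cD_{ij}\\ \nu a^2+ac(D_{ij}+D_{ji})+c^2S_{ij}\end{pmatrix}.
\]
The map $r\mapsto(a,c)$ is a diffeomorphism from $\{r\in\R^2:r_0+r_1<1\}$ onto $\R\times(0,\infty)$, and it sends $\rho$ to $(0,1)$.
\end{lemma}

\section{Identification Analysis}\label{sec3}

Let $\theta_0=(\beta_0,\rho)$. Candidate values $\theta=(b,r)$ range over
\[
\Theta^+=\R^{d+3}\times\{r\in\R^2:r_0+r_1<1\}.
\]
Thus we place no prior bound on either error rate, and we do not even use their signs. Define
\[
\Psi(\theta,x,\gamma)=r_0+(1-r_0-r_1)\,\Phi\big((\Gamma(r,\gamma)',x')\,b\big)
\]
and
\[
\Theta_I=\{\theta\in\Theta^+:\ p_{ij}=\Psi(\theta,X_{ij},\gamma_{ij})\text{ for every dyad }ij\}.
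\]
Lemmas \ref{lem1} and \ref{lem2} give $\theta_0\in\Theta_I$. The set in Theorem 1 of CU, for a dyad drawn at random from the network, is the intersection of $\Theta_I$ with their parameter space. Pooling over realizations of $X$ can only add equations. As in CU, we treat $p_{ij}$ and $\gamma_{ij}$ as known in this section.

If $\rho$ were known, the moment equations would reduce $\Theta_I$ to
\[
\Theta_\rho=\{(b,\rho):\ Z^{*\prime}_{ij}(b-\beta_0)=0\text{ for every dyad }ij\}.
\]
This set is $\{\theta_0\}$ exactly when the vectors $Z^*_{ij}$ span $\R^{d+3}$. We call this the \emph{rank condition}. It is condition (iii) in Theorem 3 of CU.

\subsection{Arbitrary Dependence among the Shocks}

Let $T$ be the smallest positive integer with
\begin{equation}\label{T}
\binom{T-1}{2}\ge d+7 .
\end{equation}

\begin{definition}
The \emph{gap} of a group of $T$ agents is the minimum of
\[
\Big|\sum_{ij\in A}p_{ij}-\sum_{ij\in B}p_{ij}\Big|
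\]
over disjoint sets $A$ and $B$ of dyads within the group with $1\le|A|=|B|\le T$. The group has \emph{no ties} if its gap is positive.
\end{definition}

The definition involves only observable probabilities. Since $|A|=|B|$, the absence of ties is unaffected if $p_{ij}$ is replaced by $\pi_{ij}$.

\begin{theorem}\label{thm1}
Fix $\mathcal X$, $n$ and any $(\beta_2,\beta_3,\beta_x)$. There is a finite set $\mathcal E_n\subset\R$, depending only on these, with the following property. Suppose that Assumptions \ref{A1}--\ref{A3} hold, that $\beta_1\notin\mathcal E_n$, and that some group of $T$ agents has no ties. Then
\begin{enumerate}
\item[(i)] $\Theta_I=\Theta_\rho$, so that $\rho_0$ and $\rho_1$ are point identified;
\item[(ii)] under the rank condition, $\Theta_I=\{\theta_0\}$, and the Jacobian of $\theta\mapsto(\Psi(\theta,X_{ij},\gamma_{ij}))_{ij}$ at $\theta_0$ has full column rank.
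\end{enumerate}
The number of elements of $\mathcal E_n$ is bounded by a constant that depends only on $d$ and $J$.
\end{theorem}

In case (ii), the outer set of CU is therefore sharp. No other feature of the joint distribution of the links can refine it.

The source of identification is the symmetry of $S_{ij}$. For each pair, the true parameter and a rival each explain two link probabilities, which gives four equations. The pair has only three free quantities of its own, namely $\pi_{ij}$, $\pi_{ji}$ and $S_{ij}$. The proof shows that, in the absence of ties, almost all of these surplus equations are effective. Condition \eqref{T} makes them outnumber the rival's parameters and the in-degree terms $\delta_j$.

\begin{remark}
Exceptional values cannot be avoided for arbitrary designs. Take any equilibrium and any $r\ne\rho$ close to $\rho$. Append the covariate $\Phi^{-1}((p_{ij}-r_0)/(1-r_0-r_1))$ with true coefficient zero. The link probabilities do not change, and $r$ now fits them exactly.
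\end{remark}

The next result gives primitive conditions for the absence of ties. The \emph{pairwise copulas} are the functions $H_{kij}(x,y)=\Pr(\Phi(-\varepsilon_{ki})\le x,\ \Phi(-\varepsilon_{kj})\le y)$, so that $E[G^*_{ki}G^*_{kj}]=H_{kij}(\pi_{ki},\pi_{kj})$. A copula is \emph{semialgebraic} if its graph is a finite union of sets defined by polynomial equations and inequalities. The independence copula and all piecewise polynomial copulas are examples.

\begin{proposition}\label{prop:ties}
Fix $n$, $X$, the distribution of the shocks, and a group of $T$ agents whose dyads have distinct attributes. Under Assumptions \ref{A1}--\ref{A3}, the group has no ties in any equilibrium in each of the following cases.
\begin{enumerate}
\item[(i)] The pairwise copulas are semialgebraic, and $\beta_0$ lies outside a Lebesgue null set.
\item[(ii)] The pairwise copulas are analytic on $(0,1)^2$, as for nondegenerate jointly normal shocks, $|\beta_1|+|\beta_2|+2|\beta_3|<\sqrt{2\pi}$, and $\beta_0$ lies outside a null set.
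\item[(iii)] The copulas are arbitrary, $\beta_x$ lies outside a null set, and $|\beta_1|+|\beta_2|+|\beta_3|$ is below a positive threshold. In this case the threshold and a positive lower bound on the gap depend only on $(\mathcal X,\beta_x,\rho)$.
\end{enumerate}
\end{proposition}

When $X_{ij}$ lists the characteristics of both $i$ and $j$, any $T$ agents with different characteristics have distinct dyad attributes.

\subsection{A Sharp Order Condition}

With semialgebraic copulas, identification of the error rates follows from a count of covariate values.

\begin{theorem}\label{thm2}
Fix $n$, a profile $X$ in which $X_{ij}$ takes at least $d+6$ distinct values, and a distribution of the shocks with semialgebraic pairwise copulas. There is a Lebesgue null set in $\R^{d+3}$ such that, for every $\beta_0$ outside it, every $\rho$ and every equilibrium, Assumptions \ref{A1}--\ref{A3} imply $\Theta_I=\Theta_\rho$. Under the rank condition, $\Theta_I=\{\theta_0\}$.
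\end{theorem}

The number $d+6=\dim\theta+1$ is the best possible.

\begin{proposition}\label{prop:sharp}
Let the shocks be independent, and let $\rho_0,\rho_1<1/3$. There are $n$, $d$, a profile $X$ with exactly $d+5$ distinct values, and a nonempty open set of $\beta_0$ on which the equilibrium is unique and $\Theta_I$ contains a point $(b,r)$ with $r_0,r_1>0$ and $r\ne\rho$.
\end{proposition}

\section{Inference}\label{sec4}

We now let $n\to\infty$ with $\theta_0$ and $\mathcal X$ fixed, conditionally on the sequence $(X,\sigma_n)$. Let $\hat f(x)=n^{-2}\sum_{i\ne j}1\{X_{ij}=x\}$.

\begin{assumption}\label{A4}
(i) $(p_{ij},\gamma_{ij})=(p_n(X_{ij}),\gamma_n(X_{ij}))$ for some functions $p_n$ and $\gamma_n$. (ii) The rows of $G$ are independent. (iii) $\liminf_n\min_{x\in\mathcal X}\hat f(x)>0$.
\end{assumption}

The asymptotic analysis of CU uses all three properties. Part (i) holds, for instance, when $X_{ij}$ is a one-to-one function of the types of $i$ and $j$, the vectors $\varepsilon_i$ are exchangeable with a common distribution, and the equilibrium is symmetric.

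Let $h_n=(p_n(x),\gamma_n(x))_{x\in\mathcal X}$. Its frequency estimator is $\hat h=n^{-1}\sum_kW_k$, where $W_k$ stacks the vectors
\[
W_k(x)=\frac1{\hat f(x)}\begin{pmatrix}
n^{-1}\sum_{j\ne k}1\{X_{kj}=x\}G_{kj}\\[2pt]
n^{-1}\sum_{i\ne k}1\{X_{ik}=x\}G_{ki}\\[2pt]
n^{-2}\sum_{ij:\,i,j\ne k}1\{X_{ij}=x\}\,(G_{kj},\,G_{ki}G_{kj},\,G_{ki}+G_{kj})'
\end{pmatrix}.
\]
For $h=(p(x),\gamma(x))_{x}$, put
\[
m_n(\theta,h)=\Big(\hat f(x)\{p(x)-\Psi(\theta,x,\gamma(x))\}\Big)_{x\in\mathcal X}.
\]
Fix a compact set $\Theta\subset\Theta^+$ that contains $\theta_0$, and let $\hat\theta$ minimize $\|m_n(\theta,\hat h)\|$ over $\Theta$.

Let $M_n$ and $B_n$ be the derivatives of $m_n$ with respect to $\theta$ and $h$ at $(\theta_0,h_n)$. Put $A_n=-(M_n'M_n)^{-1}M_n'B_n$, and let $\hat A$ be the same matrix evaluated at $(\hat\theta,\hat h)$. For a fixed $\lambda\in\R^{d+5}$, let $s_n^2=n^{-1}\sum_k\mathrm{Var}(\lambda'A_nW_k)$, and let $\hat s^2$ be the sample variance of $\lambda'\hat AW_1,\dots,\lambda'\hat AW_n$.

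The proof of Theorem \ref{thm1} also applies with $\iota=0$. It then produces a finite set $\mathcal E_\infty$ that depends only on $(\mathcal X,\beta_2,\beta_3,\beta_x)$.

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{A1}--\ref{A4} hold and that $\beta_1\notin\mathcal E_\infty$. Suppose also that the gap of some group of $T$ agents and the smallest eigenvalue of $n^{-2}\sum_{ij}Z^*_{ij}Z^{*\prime}_{ij}$ are bounded away from zero.
\begin{enumerate}
\item[(i)] There is $C<\infty$ such that $\|\theta-\theta_0\|\le C\|m_n(\theta,h_n)\|$ for all $\theta\in\Theta$ and all large $n$.
\item[(ii)] $\hat\theta-\theta_0=O_p(n^{-1/2})$. Moreover, let $\hat V(\theta)$ be positive definite with $\sup_\Theta\|\hat V(\theta)\|=O_p(1)$. For any fixed $q$, the set
\[
\{\theta\in\Theta:\ n\,m_n(\theta,\hat h)'\hat V(\theta)^{-1}m_n(\theta,\hat h)\le q\}
\]
lies in a ball of radius $O_p(n^{-1/2})$ around $\theta_0$.
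\item[(iii)] If $\theta_0$ is interior to $\Theta$ and $\liminf s_n>0$, then $\sqrt n\,\lambda'(\hat\theta-\theta_0)/s_n\to_dN(0,1)$. The interval
\[
\lambda'\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\hat s/\sqrt n
\]
has length $O_p(n^{-1/2})$ and covers $\lambda'\theta_0$ with asymptotic probability at least $1-\alpha$.
\end{enumerate}
\end{theorem}

Part (ii) applies to the confidence set in Theorem 2 of CU, for which they prove coverage. Part (iii) gives intervals for the error rates as well as for the preferences. Since $\Theta$ may contain negative values of $r$, the interiority condition allows $\rho_0=0$ and $\rho_1=0$. The condition on $s_n$ is the counterpart of the variance conditions in Theorems 2 and 3 of CU.

\section{Conclusion}\label{sec5}

In the game studied by CU, one network generically identifies both misclassification probabilities, and all the parameters can be estimated at rate $\sqrt n$. The results have limits. They use the normal marginal distribution of the shocks, and they do not locate the exceptional parameter values. The asymptotic statements hold for fixed $\theta_0$, so they do not cover sequences of increasingly sparse networks. Finally, the constant in Theorem \ref{thm3} may be large, in which case credible prior bounds on the error rates remain useful in finite samples.

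\appendix
\section{Proofs}

\subsection{Proof of Lemmas in Section \ref{sec2}}

\begin{proof}[Proof of Lemma \ref{lem1}]
The links of the other agents are independent of $\varepsilon_i$, so agent $i$ maximizes $n^{-1}\sum_jG^*_{ij}(u_{ij}+\varepsilon_{ij})$. Hence $G^*_{ij}=1\{u_{ij}+\varepsilon_{ij}\ge0\}$ almost surely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem2}]
Put $\tilde G_{ij}=(G_{ij}-r_0)/(1-r_0-r_1)$. Then $\Gamma(r,\gamma_{ij})$ is the expectation of
\[
\Big(\tilde G_{ji},\ \frac1n\sum_{k\ne i,j}\tilde G_{kj},\ \frac1n\sum_{k\ne i,j}\tilde G_{ki}\tilde G_{kj}\Big)'.
\]
Assumption \ref{A3} gives $E[\tilde G_{ij}]=a+c\pi_{ij}$ and $E[\tilde G_{ki}\tilde G_{kj}]=E[(a+cG^*_{ki})(a+cG^*_{kj})]$. Summing over the $n-2$ values of $k$ gives the formulas. The inverse map is determined by $1-r_0-r_1=(1-\rho_0-\rho_1)/c$ and $r_0=\rho_0-a(1-\rho_0-\rho_1)/c$.
\end{proof}

\subsection{Auxiliary Lemmas}

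``Analytic'' always means real analytic.

\begin{lemma}\label{lem:section}
Let $\mathcal Z$ be the common zero set of finitely many analytic functions on an open subset of $\R^k\times\R^\ell$. If the projection of $\mathcal Z$ on $\R^k$ is not a null set, then there are an open ball $U\subset\R^k$ and an analytic map $z:U\to\R^\ell$ with $(s,z(s))\in\mathcal Z$ for all $s\in U$.
\end{lemma}

\begin{proof}
The set $\mathcal Z$ is a countable union of analytic submanifolds \citep[Section 2]{BM}. One of them has a projection that is not null. By Sard's theorem, the projection is a submersion at some point of this submanifold. The analytic implicit function theorem then gives a local section.
\end{proof}

Fix an open ball $U$ with coordinates $s=(s_1,\dots,s_k)$, and let $F$ be the field of fractions of the analytic functions on $U$. Equalities in $F$ are identities in $s$. We write $\td(L/K)$ for transcendence degree and abbreviate $\td(L/\R(s))$ to $\td(L)$.

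For a field $K$ with $\R\subset K\subset F$, let $\Omega_K$ be the $F$-vector space of K\"ahler differentials of $F$ over $K$. It is generated by symbols $\dd g$, $g\in F$, subject only to additivity, the product rule, and $\dd g=0$ for $g\in K$. Thus $\Omega_K=\Omega_\R/\spn(\dd K)$. All spans are over $F$. We use the following facts \citep{ax,rosenlicht}.
\begin{enumerate}
\item[(F1)] Elements of $F$ are algebraically independent over $K$ if and only if their differentials are linearly independent in $\Omega_K$.
\item[(F2)] Each $\partial_l=\partial/\partial s_l$ induces an additive map $\mathcal L_l$ on $\Omega_\R$ with $\mathcal L_l(f\,\dd g)=(\partial_lf)\,\dd g+f\,\dd(\partial_lg)$. It also induces an $F$-linear functional $\dd g\mapsto\partial_lg$.
\item[(F3)] If $f\ne0$ and $\dd f/f+\dd g=0$ in $\Omega_K$, then $g$ is algebraic over $K$ \citep[Proposition 4]{rosenlicht}.
\end{enumerate}
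We also use the exterior derivative $\dd(f\,\dd g)=\dd f\wedge\dd g$. For analytic functions $g$ and $w$, define
\[
\omega(g)=\frac{\dd(e^{-g})}{e^{-g}}+\dd g,\qquad
\omega_w=\omega(w^2/2)=\frac{\dd\phi(w)}{\phi(w)}+w\,\dd w,\qquad
\eta_w=\dd\Phi(w)-\phi(w)\,\dd w .
\]
These forms need not vanish, because $\dd$ respects only algebraic relations. The map $g\mapsto\omega(g)$ is additive. By (F3), $\omega(g)=0$ in $\Omega_\R$ only if $g$ is constant. Let $\mathcal O\subset\Omega_\R$ be the span of all the forms $\omega(g)$.

\begin{lemma}\label{lem:ax}
Let $w_1,\dots,w_N$ be nonconstant analytic functions on $U$ with distinct squares. Then $\eta_{w_1},\dots,\eta_{w_N}$ are linearly independent modulo $\mathcal O+\spn(\dd s_1,\dots,\dd s_k)$. In particular, $\td(L)\ge N$ for every subfield $L\supset\R(s)$ that contains all the $w_j$ and $\Phi(w_j)$.
\end{lemma}

\begin{proof}
The last claim follows from the first and (F1), because $\eta_{w_j}\in\spn(\dd L)$. The functionals in (F2) vanish on $\mathcal O$ and on every $\eta_w$, and they are dual to the $\dd s_l$. It therefore suffices to prove independence modulo $\mathcal O$.

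\emph{Step 1: a relation with real coefficients.} Put $\xi_w=\eta_w-\Phi(w)\omega_w$. Direct computation gives $\mathcal L_l\omega(g)=0$, $\dd\omega(g)=0$, $\mathcal L_l\eta_w=\phi(w)(\partial_lw)\,\omega_w$ and $\dd\eta_w=-\phi(w)\,\omega_w\wedge\dd w$. Hence
\[
\mathcal L_l\xi_w=0,\qquad \dd\xi_w=\omega_w\wedge\xi_w .
\]
Call a form \emph{horizontal} if every $\mathcal L_l$ annihilates it. If a horizontal form is a combination of linearly independent horizontal forms, then applying the $\mathcal L_l$ shows that the coefficients are real constants.

Suppose that the claim fails. Pass to a minimal subfamily that is dependent modulo $\mathcal O$, and index it again by $1,\dots,N$. Choose linearly independent forms $\zeta_1,\dots,\zeta_m$ of the type $\omega(g)$ whose span contains every $\omega_{w_j}$ and a nontrivial combination of the $\xi_{w_j}$. By minimality and horizontality,
\begin{equation}\label{rel}
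\sum_j\mu_j\xi_{w_j}=\zeta,\qquad \omega_{w_j}=\sum_lq_{jl}\zeta_l,
\end{equation}
where the $\mu_j$ are real and nonzero, the $q_{jl}$ are real, and $\zeta$ is a real combination of the $\zeta_l$.

\emph{Step 2: the squares differ by constants.} Applying $\dd$ to \eqref{rel} gives
\begin{equation}\label{wedge}
0=\sum_j\mu_j\,\omega_{w_j}\wedge\xi_{w_j}=\sum_l\zeta_l\wedge\sum_j\mu_jq_{jl}\xi_{w_j}.
\end{equation}
Take the exterior product with all $\zeta_{l'}$, $l'\ne l$. This shows that $\sum_j\mu_jq_{jl}\xi_{w_j}\in\mathcal O$ for each $l$. By minimality, the relation modulo $\mathcal O$ is unique up to scale, so $q_{jl}$ does not depend on $j$. Thus $\omega_{w_j}=\omega_w$ for all $j$, where $w=w_1$. It follows that $w_j^2=w^2+\tau_j$ with $\tau_j$ real, and $\tau_j\ne0$ for $j\ge2$. Equation \eqref{wedge} now reads $\omega_w\wedge\zeta=0$. Since $\omega_w\ne0$, we have $\zeta=\mu_0\omega_w$, and $\mu_0$ is real by horizontality.

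\emph{Step 3: a contradiction.} Put $y=(\mu_0+\sum_j\mu_j\Phi(w_j))/\phi(w)$. We have $\phi(w_j)=e^{-\tau_j/2}\phi(w)$ and $\dd w_j=(w/w_j)\,\dd w$. Dividing the first equation of \eqref{rel} by $\phi(w)$ therefore gives
\[
\dd y=\Big(wy+\mu_1+\sum_{j\ge2}\mu_je^{-\tau_j/2}\frac{w}{w_j}\Big)\dd w .
\]
By (F1), $y$ is algebraic over $\R(w)$. The expression in parentheses is then its derivative with respect to $w$ in the finite extension $\R(w,w_2,\dots,w_N,y)$ of $\R(w)$.

Apply the trace of this extension, divided by its degree. This map commutes with differentiation. It sends $1/w_j$ to zero for $j\ge2$, because $w^2+\tau_j$ is not a square in $\R(w)$. We obtain a rational function $z$ with $dz/dw=wz+\mu_1$. A pole of $z$ would give a pole of higher order on the left, so $z$ is a polynomial. Comparing degrees gives $z=0$, and then $\mu_1=0$, a contradiction.
\end{proof}

The next lemma bounds the number of link probabilities that wrong error rates can fit.

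\begin{lemma}\label{lem:count}
Let $u_1,\dots,u_N$ be nonconstant analytic functions on $U$ with distinct squares. Put $\pi_e=\Phi(u_e)$, and suppose that the functions $\pi_e+\pi_{e'}$, $e<e'$, are distinct. Let $a,c,v_1,\dots,v_N$ be analytic, with
\[
c>0,\qquad (a,c)\ne(0,1),\qquad \Phi(v_e)=a+c\pi_e\quad\text{on }U.
\]
Let $\R(s,a,c)\subset K\subset L$ be subfields of $F$, finitely generated over $\R$. Suppose that $L$ contains every $u_e$ and $\pi_e$, and that it contains $v_e$ whenever $\pi_e\notin K$. Then, with $K_1=K(\pi_1,\dots,\pi_N)$,
\[
N\le\td(K)+\td(L/K_1)+\chi,
\]
where $\chi=1$ if $c\equiv1$ and $\chi=0$ otherwise.
\end{lemma}

\begin{proof}
Let $I=\{e:\pi_e\notin K\}$. The function $v_e$ is nonconstant for $e\in I$. Among these functions, consider those that are not of the form $\pm u_{e'}$, and let $w_1,\dots,w_M$ represent them up to sign. Each $\Phi(w_l)$ lies in $K_1$. Lemma \ref{lem:ax}, applied to the $u_e$ and the $w_l$ together, gives
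\[
N+M\le\td(L)=\td(K)+\td(K_1/K)+\td(L/K_1).
\]
It remains to show that $\td(K_1/K)\le M+\chi$.

Put $y_e=\pi_e-1/2$ and $a_0=a+(c-1)/2$. For $e\in I$, draw an arrow $e\to e'$ if $v_e=\pm u_{e'}$. In that case
\[
y_{e'}=\pm(a_0+cy_e),
\]
so $K(y_e)=K(y_{e'})$ and $e'\in I$. At most one arrow leaves each $e$. A path of arrows either enters a cycle or stops at some $e$ with $v_e=\pm w_l$, and in the latter case $y_e\in K(\Phi(w_l))$. Thus $\td(K_1/K)$ is at most $M$ plus the number of cycles.

Going around a cycle of length $\ell$ gives $y_e\in\pm c^\ell y_e+K$, where the sign is the product of the signs of the arrows. Since $y_e\notin K$, we must have $c\equiv1$ and an even number of minus signs. Then $a_0=a\ne0$. The number of minus signs is not zero, for otherwise $\ell a=0$. Hence $\ell\ge2$, and the cycle contains distinct $e,e'$ with $y_e+y_{e'}=-a$. Different cycles are disjoint and the pairwise sums are distinct, so there are at most $\chi$ cycles.
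\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Fix $\iota\in[0,1]$, $\nu=1-2\iota$, the coefficients $(\beta_2,\beta_3,\beta_x)$, and attributes $X_{ij}$ for the dyads among agents $1,\dots,T$. Treat $u_{ij}$, $\delta_j$ and $S_{ij}=S_{ji}$ as free real unknowns, and set $\pi_{ij}=\Phi(u_{ij})$ and $D_{ij}=\delta_j-\iota\pi_{ij}$. In this way we make no use of the copulas or of the rest of the network.

We consider two systems. Both require that \eqref{index} hold for these dyads and that the $\pi_{ij}$ have no ties. System (G) has the further unknowns $(b,a,c)$, with $c>0$ and $(a,c)\ne(0,1)$, and requires
\begin{equation}\tag{G}
\begin{aligned}
&\Phi(v_{ij})=a+c\pi_{ij},\quad\text{where}\\
&v_{ij}=b_1(a+c\pi_{ji})+b_2(\nu a+cD_{ij})+b_3\{\nu a^2+ac(D_{ij}+D_{ji})+c^2S_{ij}\}+X_{ij}'b_x .
\end{aligned}
\end{equation}
System (L) is the linearization of (G) at $(b,a,c)=(\beta_0,0,1)$. It has the further unknowns $(\dot b,\dot a,\dot c)$, with $\dot a^2+\dot c^2=1$, and requires
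\begin{equation}\tag{L}
\begin{aligned}
&\phi(u_{ij})R_{ij}=\dot a+\dot c\pi_{ij},\quad\text{where}\\
&R_{ij}=Z^{*\prime}_{ij}\dot b+\beta_1(\dot a+\dot c\pi_{ji})+\beta_2(\nu\dot a+\dot cD_{ij})+\beta_3\{\dot a(D_{ij}+D_{ji})+2\dot cS_{ij}\}.
\end{aligned}
\end{equation}

In the next three lemmas, $U$ is an open interval with coordinate $s=\beta_1$. An \emph{analytic solution} is a solution whose unknowns are analytic functions of $\beta_1\in U$. Call a dyad \emph{active} if $u_{ij}$ is nonconstant, and let $m_0$ be the number of pairs with no active dyad. Put $K_0=\R(\beta_1,\delta_2-\delta_1,\dots,\delta_T-\delta_1)$. Subtracting \eqref{index} for $ji$ from \eqref{index} for $ij$ gives
\begin{equation}\label{anti}
u_{ij}-u_{ji}+(\beta_1+\iota\beta_2)(\pi_{ij}-\pi_{ji})=\beta_2(\delta_j-\delta_i)+(X_{ij}-X_{ji})'\beta_x\in K_0 .
\end{equation}

\begin{lemma}\label{lem:forest}
For an analytic solution of either system, $\td(K_0)\le T-1-m_0$. After at most one pair is discarded, the functions $u_{ij}^2$ are distinct.
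\end{lemma}

\begin{proof}
Suppose that the pairs with no active dyad contain a cycle. Sum \eqref{anti} around it. The $\delta_j$ cancel, and the coefficient of $\beta_1$ gives $\sum\pi_{ij}=\sum\pi_{ji}$, which is a tie. These pairs therefore form a forest. If $\beta_2\ne0$, each of its $m_0$ edges gives $\delta_j-\delta_i\in\R(\beta_1)$, and the bound follows. If $\beta_2=0$, a single such pair gives the tie $\pi_{ij}=\pi_{ji}$, so $m_0=0$.

For distinct dyads $e$ and $e'$, the identity $u_e=u_{e'}$ is a tie. The identity $u_e=-u_{e'}$ means $\pi_e+\pi_{e'}=1$, which can hold for at most one set $\{e,e'\}$. Discard the pair to which $e$ belongs.
\end{proof}

\begin{lemma}\label{lem:G}
System (G) has no analytic solution.
\end{lemma}

\begin{proof}
Suppose that it has one. Discard the pair given by Lemma \ref{lem:forest} and the pairs with no active dyad. Among the remaining pairs, let $m_1$ have one active dyad and let $m_2$ have two. Then
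\[
m_1+m_2\ge\binom T2-m_0-1.
\]
We apply Lemma \ref{lem:count} to their $N=m_1+2m_2$ active dyads, whose pairwise sums $\pi_e+\pi_{e'}$ are distinct because there are no ties. Let $b_-$ be the $d+2$ components of $b$ other than the intercept. Take $K=K_0(b_-,a,c,\kappa)$, with one function $\kappa$ chosen below. Then
\[
\td(K)+\chi\le(T-1-m_0)+(d+5).
\]

\emph{Case $\beta_3\ne0$.} Use \eqref{index} to eliminate $S_{ij}$ from $v_{ij}$. The intercept of $b$ and $\delta_1$ then enter only through one additive term that is common to all dyads. Take this term as $\kappa$. Then $v_{ij}$ is affine in $(u_{ij},\pi_{ij},\pi_{ji})$ over $K$. Let $L$ be generated over $K_1$ by the $u_{ij}$ of the remaining pairs, so that $L$ contains their $v_{ij}$. By \eqref{anti}, $u_{ij}-u_{ji}\in K_1$. Hence $\td(L/K_1)\le m_2$.

\emph{Case $\beta_3=0$.} Take $\kappa=\delta_1$. Then \eqref{index} gives
\begin{equation}\label{zero}
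u_{ij}-\beta_1\pi_{ji}+\iota\beta_2\pi_{ij}\in K,
\end{equation}
so $u_{ij}\in K_1$ for the remaining pairs. If $ji$ is not active, \eqref{zero} for $ji$ shows that $\pi_{ij}\in K$. We may therefore let $L$ be generated over $K_1$ by the $v_{ij}$ of the $m_2$ pairs with two active dyads. Both $S_{ij}$ and the intercept cancel in $v_{ij}-v_{ji}$, so this difference lies in $K_1$. Again $\td(L/K_1)\le m_2$.

In both cases Lemma \ref{lem:count} gives $m_1+m_2\le T-m_0+d+4$. Hence $\binom T2\le T+d+5$, which is equivalent to $\binom{T-1}2\le d+6$. This contradicts \eqref{T}.
\end{proof}

\begin{lemma}\label{lem:L}
System (L) has no analytic solution.
\end{lemma}

\begin{proof}
Suppose that it has one. Since there are no ties, $\dot a+\dot c\pi_{ij}$ vanishes identically for at most one dyad. Discard its pair, the pair given by Lemma \ref{lem:forest}, and the pairs with no active dyad. There remain $m\ge\binom T2-m_0-2$ pairs.

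Take $K=K_0(\dot b_-,\dot a,\dot c,\kappa)$, with $\kappa$ chosen as in Lemma \ref{lem:G}. If $\beta_3\ne0$, this makes $R_{ij}$ affine in $(u_{ij},\pi_{ij},\pi_{ji})$ over $K$. If $\beta_3=0$, then \eqref{zero} holds and $R_{ij}-R_{ji}$ is affine in $(\pi_{ij},\pi_{ji})$ over $K$. Since $\dot a^2+\dot c^2=1$, we have $\td(K)\le(T-1-m_0)+(d+4)$.

We claim that, for each remaining pair, some nontrivial combination of the forms $\eta_{u_e}$ of its active dyads $e$ lies in $\mathcal O+\spn(\dd K)$. By Lemma \ref{lem:ax}, these $m$ combinations are independent modulo $\mathcal O+\spn(\dd\beta_1)$. The claim thus gives $m\le\td(K)$. Hence $\binom T2\le T+d+5$, which contradicts \eqref{T}.

To prove the claim, work in $\Omega_K$. Write $u,\pi,\phi,R,\omega,\eta$ for $u_{ij},\pi_{ij},\phi(u_{ij}),R_{ij},\omega_{u_{ij}},\eta_{u_{ij}}$, where $ij$ is active, and put $P=\dot a+\dot c\pi$. Bars denote the same objects for $ji$. Both $P$ and $\bar P$ are nonzero. By (F3),
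\begin{equation}\label{nonzero}
\dd u\ne0\ \Longrightarrow\ \omega\ne0,\qquad\qquad \dd\bar u\ne0\ \Longrightarrow\ \bar\omega\ne0 .
\end{equation}

\emph{One active dyad.} If $\beta_3=0$, then $\pi,u\in K$ by \eqref{zero}, so $\eta=0$. If $\beta_3\ne0$, then $\pi\in K(u)$ by \eqref{anti}, and $\phi=P/R\in K(u)$. Thus $\eta$ and $\omega$ are multiples of $\dd u$, and \eqref{nonzero} shows that $\eta$ is a multiple of $\omega$.

\emph{Two active dyads, $\beta_3\ne0$.} By \eqref{anti}, $\bar\pi$ is affine in $(u,\bar u,\pi)$ over $K$, and therefore so are $P,\bar P,R,\bar R$. Hence $V=\spn(\dd u,\dd\bar u,\dd\pi)$ contains $\eta$, $\bar\eta$ and
\[
\omega=u\,\dd u+\frac{\dd P}{P}-\frac{\dd R}{R},\qquad
\bar\omega=\bar u\,\dd\bar u+\frac{\dd\bar P}{\bar P}-\frac{\dd\bar R}{\bar R}.
\]
It suffices to show that $V/\spn(\omega,\bar\omega)$ has dimension at most one. This is clear if $\dim V\le1$. If $\dim V=2$, then $\dd u$ or $\dd\bar u$ is nonzero, and \eqref{nonzero} applies. If $\dim V=3$, then $u,\bar u,\pi$ are algebraically independent over $K$. In these variables, the coefficients of the logarithmic terms above are zero or are rational functions of degree $-1$. The coefficient of $\dd u\wedge\dd\bar u$ in $\omega\wedge\bar\omega$ is then $u\bar u$ plus terms of lower degree. It is nonzero, so $\omega$ and $\bar\omega$ are independent.

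\emph{Two active dyads, $\beta_3=0$.} Since $\beta_1^2-\iota^2\beta_2^2\ne0$ in $F$, \eqref{zero} makes $\pi$ and $\bar\pi$ affine in $(u,\bar u)$ over $K$. Hence $\eta,\bar\eta\in V=\spn(\dd u,\dd\bar u)$. We may assume that $\dim V=2$, and it suffices to find a nonzero element of $V\cap\spn(\omega,\bar\omega)$. We have
\begin{equation}\label{lin}
P/\phi-\bar P/\bar\phi=Q,
\end{equation}
where $P$, $\bar P$ and $Q=R-\bar R$ are affine in $(u,\bar u)$. Applying $\dd$ gives
\[
\frac P\phi\,\omega-\frac{\bar P}{\bar\phi}\,\bar\omega=\frac{\dd P+uP\,\dd u}{\phi}-\frac{\dd\bar P+\bar u\bar P\,\dd\bar u}{\bar\phi}-\dd Q\in V .
\]
If this element is nonzero, we are done. Otherwise its $\dd u$ coefficient gives
\[
(P_u+uP)/\phi-\bar P_u/\bar\phi=Q_u,
\]
where subscripts denote partial derivatives. Together with \eqref{lin}, this is a linear system for $(1/\phi,1/\bar\phi)$ with determinant $uP\bar P+\bar PP_u-P\bar P_u$. The first term has strictly the highest degree, so the determinant is nonzero. Thus $\phi\in K(u,\bar u)$ and $\omega\in V$. By \eqref{nonzero}, $\omega\ne0$.
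\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Both systems consist of analytic equations and open conditions. By Lemmas \ref{lem:section}, \ref{lem:G} and \ref{lem:L}, the set of $\beta_1$ at which either system has a solution is null.

Since $\phi'(t)=-t\phi(t)$ and $\Phi'=\phi$, these two functions form a Pfaffian chain on $\R$. By \citet{wilkie}, the structure $(\R,+,\cdot,<,\phi,\Phi)$ is therefore o-minimal: every subset of $\R$ that is first-order definable in it is a finite union of points and intervals. Our null set is definable, so it is finite. The finite members of a definable family have bounded cardinality \citep[Chapter 3]{vdD}. Hence its size is bounded uniformly in $(\iota,\beta_2,\beta_3,\beta_x)$ and the attributes.

Let $\mathcal E_n$ be the union of these sets over the $J^{T(T-1)}$ choices of attributes from $\mathcal X$, with $\iota=1/n$. Define $\mathcal E_\infty$ in the same way with $\iota=0$.

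Now let $\beta_1\notin\mathcal E_n$, and label a group with no ties as $1,\dots,T$. By Lemma \ref{lem2}, every dyad of the network satisfies
\begin{equation}\label{resid}
\Psi(\theta,X_{ij},\gamma_{ij})-p_{ij}=(1-r_0-r_1)\{\Phi(v_{ij})-a-c\pi_{ij}\}.
\end{equation}
An element of $\Theta_I$ with $r\ne\rho$ would solve (G), so there is none. For $r=\rho$, \eqref{resid} vanishes exactly when $Z^{*\prime}_{ij}(b-\beta_0)=0$. This proves (i) and the first claim of (ii).

Finally, let $(\dot b,\dot a,\dot c)$ be a null vector of the Jacobian in the coordinates $(b,a,c)$. If $(\dot a,\dot c)\ne0$, then by \eqref{resid} a multiple of this vector solves (L), which is impossible. Hence $\dot a=\dot c=0$ and $Z^{*\prime}_{ij}\dot b=0$ for all dyads. The rank condition gives $\dot b=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2} and Proposition \ref{prop:ties}}

Let $H$ be a semialgebraic copula, and consider the finitely many polynomials $Q(x,y,z)$ that describe its graph. At every $(x,y)$, the value $H(x,y)$ is a root of one of them for which $Q(x,y,\cdot)\not\equiv0$. Otherwise their signs would be locally constant in $z$, and the graph would contain a vertical segment.

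With semialgebraic copulas, every equilibrium therefore solves one of finitely many systems of the following form. The unknowns are $u_{ij}$ and $z_{kij}$. Equation \eqref{index} holds for all dyads, with
\[
\pi_{ij}=\Phi(u_{ij}),\qquad D_{ij}=\frac1n\sum_{k\ne i,j}\pi_{kj},\qquad S_{ij}=\frac1n\sum_{k\ne i,j}z_{kij}.
\]
Each $z_{kij}$ is a root of a specified polynomial $Q(\pi_{ki},\pi_{kj},\cdot)$, and a specified coefficient of this polynomial is nonzero. We call these \emph{equilibrium systems}.

\begin{lemma}\label{lem:eq}
Consider an analytic solution of an equilibrium system on a ball $U\subset\R^{d+3}$ with coordinates $s=\beta_0$. Then no $u_{ij}$ is constant, no sum of two of them vanishes identically, and dyads with distinct attributes have distinct $u_{ij}$. The distinct functions among the $\pi_{ij}$ are algebraically independent over $\R(\beta_0)$.
\end{lemma}

\begin{proof}
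Let $u_1,\dots,u_N$ represent the nonconstant $u_{ij}$ up to sign, and put $\pi_e=\Phi(u_e)$. The field $F_0$ generated over $\R$ by all the $\pi_{ij}$ and $z_{kij}$ is algebraic over $\R(\pi_1,\dots,\pi_N)$. It contains the components of every $Z^*_{ij}$, so $F_0(\beta_0)$ contains every $u_{ij}$. By Lemma \ref{lem:ax}, $\td(F_0(\beta_0))\ge N$.

Hence $\pi_1,\dots,\pi_N$ are algebraically independent over $\R(\beta_0)$, and the components of $\beta_0$ are algebraically independent over $F_0$. We may thus compare the coefficients of $\beta_x$ in the expressions $u_{ij}=Z^{*\prime}_{ij}\beta_0$. These coefficients are $X_{ij}$, whose first coordinate is one. All the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Append to an equilibrium system the equations (G) for all dyads, with $c>0$ and $(a,c)\ne(0,1)$ but with no condition on ties. The resulting system does not involve $\rho$. By \eqref{resid} and Lemma \ref{lem:section}, it suffices to show that it has no analytic solution on a ball.

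Suppose that it has one. By Lemma \ref{lem:eq}, there are $N\ge d+6$ distinct functions among the $u_{ij}$, and they satisfy the hypotheses of Lemma \ref{lem:count}. Take $K=\R(\beta_0,b,a,c)$, and let $L$ be generated over $K_1$ by the $z_{kij}$. Then $L$ contains every $u_{ij}$ and $v_{ij}$, and it is algebraic over $K_1$. Lemma \ref{lem:count} gives $N\le\td(K)+\chi\le d+5$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
(i) Append one of the finitely many possible ties to an equilibrium system. By Lemma \ref{lem:eq}, the resulting system has no analytic solution on a ball. Apply Lemma \ref{lem:section}.

(iii) When $\beta_1=\beta_2=\beta_3=0$, we have $\pi_{ij}=\Phi(X_{ij}'\beta_x)$. By Lemma \ref{lem:ax}, the functions $\beta_x\mapsto\Phi(x'\beta_x)$, $x\in\mathcal X$, are algebraically independent. Each tie is thus the zero set of a nonzero analytic function of $\beta_x$, and it is null. In general, $|u_{ij}-X_{ij}'\beta_x|\le|\beta_1|+|\beta_2|+|\beta_3|$ in every equilibrium, which gives the claim.

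(ii) A copula is 1-Lipschitz in each argument. The right side of \eqref{index} is therefore Lipschitz in $(u_{ij})$ for the maximum norm, with constant $\phi(0)(|\beta_1|+|\beta_2|+2|\beta_3|)<1$. The equilibrium is unique and, by the implicit function theorem, analytic in $\beta_0$ on this convex region. Each tie is the zero set of an analytic function there. By the proof of (iii), that function is not identically zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
For $q\in(0,1)$, put
\[
v(q)=\Phi^{-1}(q),\qquad u(q)=\Phi^{-1}\Big(\frac{(1+q)/3-\rho_0}{1-\rho_0-\rho_1}\Big).
\]
The function $u$ is bounded and nonconstant. Comparing growth rates as $q\to0$ and $q\to1$ shows that
\begin{equation}\label{five}
1,\quad u(q),\quad v(q),\quad 1/\phi(v(q)),\quad q/\phi(v(q))
\end{equation}
are linearly independent. They are analytic, so there are $t^1,\dots,t^5\in(0,1)$ such that they remain independent on $\{t^1/2,\dots,t^5/2\}$.

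Give each agent a type $(s_i,t_i)\in\{1/4,1/2\}\times\{1/4,1/2,t^1,\dots,t^5\}$, with equally many agents of each type. Let $J$ be the number of ordered pairs of types, so that $J\ge100$, and put $q_{ij}=s_it_j$. Consider the three vectors in $\R^J$ with entries
\begin{equation}\label{three}
q_{ji},\qquad\frac1n\sum_{k\ne i,j}q_{kj},\qquad\frac1n\sum_{k\ne i,j}q_{ki}q_{kj}.
\end{equation}
As $n\to\infty$, they converge to positive multiples of $s_jt_i$, $t_j$ and $t_it_j$. Suppose that a combination of these limits is a function of $s_it_j$. Varying $s_j$ shows that the first coefficient is zero. Varying $t_i$ then shows that the third is zero. Comparing $(s_i,t_j)=(1/4,1/2)$ with $(1/2,1/4)$ shows that the second is zero. For a large $n$, which we now fix, the vectors \eqref{three} and the functions \eqref{five} evaluated at $q_{ij}$ are thus eight independent vectors in $\R^J$.

Complete them to a basis with $J-8$ vectors, one of which has distinct entries. Let $X_{ij}$ consist of $1$, $u(q_{ij})$, $v(q_{ij})$ and the entries of these vectors. Then $d=J-5$, and $X_{ij}$ takes exactly $J$ values.

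Let $\beta^\circ$ have coefficient one on $u(q_{ij})$, let $b^\circ$ have coefficient one on $v(q_{ij})$, and let all their other coefficients be zero. Put $r^\circ=(1/3,1/3)$. At $\beta_0=\beta^\circ$ we have $p_{ij}=(1+q_{ij})/3$, so $(b^\circ,r^\circ)\in\Theta_I$. By Lemma \ref{lem2} and the independence of the shocks, $\Gamma(r^\circ,\gamma_{ij})$ is given by \eqref{three}.

Divide each row of the $J\times J$ Jacobian of $\Psi$ at $(b^\circ,r^\circ)$ by $\phi(v(q_{ij}))$. The columns for $b$ become multiples of \eqref{three} and of the covariates. The columns for $r$ become $(1-q_{ij})/\phi(v(q_{ij}))$ and $-q_{ij}/\phi(v(q_{ij}))$. The Jacobian is therefore nonsingular.

For $\beta_0$ near $\beta^\circ$, the contraction argument in the proof of Proposition \ref{prop:ties} shows that the equilibrium is unique and continuous in $\beta_0$. By uniqueness, $(p_{ij},\gamma_{ij})$ depends only on the types of $i$ and $j$, so there are still $J$ moment equations. The implicit function theorem gives a solution near $(b^\circ,r^\circ)$, and $r^\circ\ne\rho$.
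\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
(i) Suppose that the claim fails. Then, along a subsequence, there are $\theta_n\in\Theta\setminus\{\theta_0\}$ with
\[
\|m_n(\theta_n,h_n)\|/\|\theta_n-\theta_0\|\to0.
\]
Label the group in the theorem as $1,\dots,T$. Pass to a further subsequence along which the attributes within the group are fixed and $\theta_n$, $(\theta_n-\theta_0)/\|\theta_n-\theta_0\|$, $h_n$, $\hat f$ and $\delta_1,\dots,\delta_T$ converge.

The functions $m_n(\cdot,h_n)$ and their first derivatives converge locally uniformly on $\Theta^+$. Call the limit function $m_\infty$. The limits satisfy \eqref{index} and \eqref{resid} with $\iota=0$. They have no ties, they satisfy the rank condition, and the limiting weights $\hat f(x)$ are positive. Since $\beta_1\notin\mathcal E_\infty$, the last two paragraphs of the proof of Theorem \ref{thm1} apply. Thus $\theta_0$ is the only zero of $m_\infty$, and the Jacobian of $m_\infty$ at $\theta_0$ is injective.

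The first property forces $\theta_n\to\theta_0$. Since $m_n(\theta_0,h_n)=0$, the limiting direction is then a unit vector in the kernel of that Jacobian, a contradiction.

(ii) The $W_k$ are independent and uniformly bounded, and $E[\hat h]=h_n$. Hence $\hat h-h_n=O_p(n^{-1/2})$. The function $m_n$ is Lipschitz in $h$ on bounded sets, uniformly in $n$ and $\theta\in\Theta$. By (i), uniformly on $\Theta$,
\[
\|\theta-\theta_0\|\le C\|m_n(\theta,\hat h)\|+O_p(n^{-1/2}).
\]
We have $\|m_n(\hat\theta,\hat h)\|\le\|m_n(\theta_0,\hat h)\|=O_p(n^{-1/2})$. On the confidence set, $\|m_n(\theta,\hat h)\|^2\le q\|\hat V(\theta)\|/n$. Both claims follow.

(iii) By (i) and interiority, the smallest singular value of $M_n$ is at least $1/C$ for large $n$. The second derivatives of $m_n$ are uniformly bounded near $(\theta_0,h_n)$, so
\[
m_n(\hat\theta,\hat h)=M_n(\hat\theta-\theta_0)+B_n(\hat h-h_n)+O_p(n^{-1}).
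\]
With probability approaching one, $\hat\theta$ satisfies the first-order condition. Substituting the expansion into it gives
\[
\hat\theta-\theta_0=\frac1n\sum_kA_n(W_k-E[W_k])+O_p(n^{-1}).
\]
The summands are independent and uniformly bounded, so Lyapunov's theorem gives the normal limit. Finally, $\hat A-A_n=o_p(1)$. By the law of large numbers, $\hat s^2$ equals $s_n^2$, plus the sample variance of the numbers $\lambda'A_nE[W_k]$, plus $o_p(1)$. Hence $\hat s=O_p(1)$ and $\hat s^2\ge s_n^2+o_p(1)$. The claims about the interval follow.
\end{proof}

\end{document}
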